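# Riesz Regression beyond Mean-Square Continuity: Minimax Rates for Average Marginal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The average marginal effect (AME) of a continuous treatment is a standard target of debiased machine learning. Its functional differentiates the regression function, so the minimax theory for average treatment effects does not apply to it. We determine its minimax exponent over Hölder classes. Let the gradient of the log conditional treatment density have smoothness $a\ge0$, let the regression function have smoothness $b\ge0$, and let $s=a+b>0$. Suppose that the treatment and outcome have bounded second moments, and that the $d$ covariates have an unknown density on the unit cube that is bounded above and below but need not be smooth. The minimax root mean squared error is then $n^{-\rho+o(1)}$, where

$$\rho=\min\Big\{\frac12,\ \frac{s}{2a+2},\ \frac{2s}{2s+d+3},\ \frac sd\Big\}.$$

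Our bounds match up to constants when $s>(d-3)/2$. Root-$n$ estimation is possible if and only if $b\ge1$ and $s\ge(d+3)/2$. When both inequalities are strict and $a>0$, we attain the efficiency bound. The estimator combines local Riesz regressions at two scales and is linear in the outcomes. We prove the corresponding results for average derivatives of every order.

## 1 Introduction

Riesz regression estimates the debiasing weight of a linear functional directly from the functional (Chernozhukov et al., 2021). Kato (2026) extends it to Bregman divergences and links it to covariate balancing and density ratio estimation. Among the examples in that study, the AME is the one whose Riesz representer is not built from density ratios. It is also the one that violates *mean-square continuity*, the condition $\mathbb E[m(X,u)^2]\lesssim\mathbb E[u(X)^2]$, because a small function can have a large derivative.

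Average derivatives have been estimated at the root-$n$ rate under strong smoothness conditions since Härdle & Stoker (1989). For the average treatment effect (ATE), the necessary and sufficient smoothness is known: the two nuisance functions need a combined smoothness of about $d/2$ (Robins et al., 2009; Liu et al., 2017). To our knowledge, neither the corresponding threshold for the AME nor the optimal rate below it has been determined. Without them, we cannot tell whether another loss, link, or basis would improve a given AME estimator.

This study determines both in a Hölder model with an unknown, possibly rough covariate density. Table 1 summarizes the result.

**Table 1:** Minimax root mean squared error for the AME under Assumption 2.1, with $s=a+b$.

| Smoothness | Rate | Limiting factor |
|---|---|---|
| $b\ge1$ and $s\ge\frac{d+3}2$ | $n^{-1/2}$ | Sampling noise |
| $b<1$ and $a-b\ge\frac{d-1}2$ | $n^{-s/(2a+2)}$ | Nondifferentiable regression |
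| $\frac{d-3}2<s<\frac{d+3}2$ and $a-b<\frac{d-1}2$ | $n^{-2s/(2s+d+3)}$ | Second-order noise, amplified by the derivative |
| $s\le\frac{d-3}2$ | $n^{-s/d+o(1)}$ | Rough covariate density |

The root-$n$ threshold moves from $d/2$ to $(d+3)/2$. This matters even without covariates. If the regression function and the log density are Lipschitz, the representer is bounded and the efficiency bound is finite, yet the minimax rate is $n^{-2/5}$. In the first three rows, knowing the covariate density would not improve the rate.

For small $s$, the optimal resolution requires more basis functions than observations, so the sample Gram matrix of Riesz regression is singular. We handle this with two scales. At the coarse scale, we fit both nuisance functions with almost no bias beyond their approximation error. The remaining bias is then small enough that a crude estimate of the fine-scale Gram matrix suffices to correct it.

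Section 2 gives the setup and Section 3 the estimator. Section 4 analyzes it for a general class of functionals, and Section 5 states the minimax theorem. Related work and proofs are in the appendices.

## 2 Setup

We observe $n$ i.i.d. copies of $W=(X,Y)\sim P_0$. Here $X=(D,Z)$ consists of a treatment $D\in\mathbb R$ and covariates $Z\in[0,1]^d$, with $d\ge0$. We write $x=(t,z)$ and $k\coloneqq d+1$. Let $p_0(z)$ be the density of $Z$, let $f_0(t\mid z)$ be the conditional density of $D$, and let $\gamma_0(x)\coloneqq\mathbb E[Y\mid X=x]$.

For $\nu>0$, the Hölder ball $\mathcal H^\nu(\Lambda)$ consists of the functions whose partial derivatives up to order $\lceil\nu\rceil-1$ are bounded by $\Lambda$, with those of the highest order Hölder continuous with exponent $\nu-\lceil\nu\rceil+1$ and constant $\Lambda$. The ball $\mathcal H^0(\Lambda)$ consists of the measurable functions bounded by $\Lambda$.

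### 2.1 Riesz Representer

Fix an integer $r\ge1$ and numbers $a,b\ge0$ with $s\coloneqq a+b>0$. The AME is the case $r=1$.

**Assumption 2.1** (Model $\mathcal P$).

1. $\Lambda^{-1}\le p_0\le\Lambda$.
2. $\log f_0$ is Lipschitz in $(t,z)$, its first-order partial derivatives lie in $\mathcal H^{a+r-1}(\Lambda)$, and $\mathbb E[D^2]\le\Lambda$.
3. $\gamma_0\in\mathcal H^b(\Lambda)$ and $\mathbb E[Y^2\mid X]\le\Lambda$.

Condition 2 allows, for example, smooth location models with logistic or finite-variance Student errors. It excludes Gaussian tails. The Riesz representer and the parameter of interest are

$$\alpha_0\coloneqq(-1)^r\frac{\partial_t^rf_0}{f_0},\qquad\theta_0\coloneqq\mathbb E[\alpha_0(X)\gamma_0(X)].$$

Since $\alpha_0$ is a polynomial in the derivatives of $\log f_0$ of orders $1,\dots,r$, it has smoothness $a$. The parameter $\theta_0$ is the $r$th derivative at zero of $\delta\mapsto\mathbb E[\gamma_0(D+\delta,Z)]$. If $b\ge r$, integration by parts gives $\theta_0=\mathbb E[\partial_t^r\gamma_0(X)]$.

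### 2.2 Functionals of Order $r$

We first work on a bounded treatment range, where the method applies to a general functional. Let $m(X,u)$ be known and linear in $u$. It is defined for bounded measurable $u$ that have $r$ bounded continuous derivatives in $t$.

**Assumption 2.2** (Functional of order $r$). The treatment lies in $[-3,3]$. Both $p_0$ and $f_0$ take values in $[\Lambda^{-1},\Lambda]$, $f_0$ is $\Lambda$-Lipschitz, and condition 3 above holds. There is $\alpha_0\in\mathcal H^a(\Lambda)$, vanishing for $|t|>1$, such that for all $u$,

$$\mathbb E[m(X,u)]=\mathbb E[\alpha_0(X)u(X)],\qquad\mathbb E[m(X,u)^2]\le\Lambda\sum_{i=0}^r\mathbb E\big[\mathbb 1[|D|\le1]\,(\partial_t^iu(X))^2\big].$$

The target is again $\theta_0=\mathbb E[\alpha_0\gamma_0]$.

**Notations.** Implicit constants depend only on $(a,b,d,r,\Lambda)$ and on the fixed choices in Section 3. With $s/0\coloneqq\infty$, define

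$$\rho\coloneqq\min\Big\{\frac12,\frac s{2a+2r},\frac{2s}{2s+k+2r},\frac sd\Big\},\qquad
\varepsilon_n\coloneqq\begin{cases}n^{-\rho}&\text{if }2s>d-2r-1,\\(\log^4(en)/n)^{\rho}&\text{otherwise.}\end{cases}$$

The second case occurs exactly when $\rho=s/d$.

## 3 Two-Scale Riesz Regression

This section constructs the estimator under Assumption 2.2. We split the sample into nine folds of nearly equal size and write $\widehat{\mathbb E}_j$ for the average over fold $j$. For $n$ below a fixed constant, we set the estimator to zero.

### 3.1 Local SQ-Riesz Regression

Fix an integer $\ell\ge\max\{a,b\}$ and a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Bandwidths are always powers of two and at most $1/8$.

A *cell* at bandwidth $h$ is a set $Q=((j-1)h,(j+1)h)\times C$, where $|jh|\le2$ and $C\subset[0,1]^d$ is a dyadic cube of side $h$ with center $z_C$. Let $\phi^{(1)}$ and $\phi^{(2)}$ list the monomials of degree at most $\ell$ in one and in $d$ variables. Put $v\coloneqq h^k$ and

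$$\chi_Q(x)\coloneqq\chi(t/h-j)\mathbb 1[z\in C],\quad\phi_Q(x)\coloneqq\phi^{(1)}(t/h-j)\otimes\phi^{(2)}\big((z-z_C)/h\big),\quad\xi_Q\coloneqq\chi_Q\phi_Q.$$

The weights $\chi_Q$ sum to one on $\mathcal S\coloneqq[-2,2]\times[0,1]^d$. Define

$$\Sigma_Q\coloneqq v^{-1}\mathbb E[\chi_Q\phi_Q\phi_Q^\top],\qquad A_Q\coloneqq v^{-1}\mathbb E[m(X,\xi_Q)],\qquad B_Q\coloneqq v^{-1}\mathbb E[\xi_QY].$$

The vector $\Sigma_Q^{-1}A_Q$ minimizes the weighted squared Riesz loss $\mathbb E[\chi_Q(\phi_Q^\top\beta)^2-2m(X,\xi_Q^\top\beta)]$. The vector $\Sigma_Q^{-1}B_Q$ is the corresponding least-squares coefficient for $Y$. The joint density is bounded above and below, so the eigenvalues of $\Sigma_Q$ lie in $[\kappa,1/\kappa]$ for a known constant $\kappa>0$.

### 3.2 Inverse Gram Matrices

Inverting a sample Gram matrix introduces too much bias, so we use a Neumann series with independent factors. Divide a fold of size $n'$ into $L\coloneqq\lceil\log^{5/4}n\rceil$ blocks of sizes $n_l\coloneqq\lfloor n'/(l(l+1))\rfloor$. Let $\widetilde\Sigma_{Q,l}$ be the sample version of $\Sigma_Q$ on block $l$, with its eigenvalues clipped to $[\kappa/2,2/\kappa]$. Set

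$$M_Q\coloneqq\frac\kappa2\sum_{j=0}^L\prod_{l=1}^j\Big(I-\frac\kappa2\widetilde\Sigma_{Q,l}\Big).\tag{1}$$

### 3.3 Coarse Scale

Compute (1) on folds 1 and 2, and call the results $M_Q$ and $M_Q'$. Let $\widehat A_Q$ and $\widehat B_Q$ be the sample versions of $A_Q$ and $B_Q$ on folds 3 and 4. The two fits

$$\widehat\alpha\coloneqq\sum_Q\xi_Q^\top M_Q\widehat A_Q,\qquad\widehat\gamma\coloneqq\sum_Q\xi_Q^\top M_Q'\widehat B_Q$$

are independent. The augmented Riesz weighted (ARW) estimator is

$$\widehat\theta^{\rm ARW}\coloneqq\widehat{\mathbb E}_5\big[m(X,\widehat\gamma)+\widehat\alpha(X)(Y-\widehat\gamma(X))\big].$$

### 3.4 Fine Scale

Now take the cells contained in $\mathcal S$ at a bandwidth $h_*\le h$, and let $v_*\coloneqq h_*^k$. Most of these cells may be empty. However, $f_0$ is Lipschitz, so with $x_Q$ the center of $Q$,

$$\Sigma_Q=f_0(x_Q)\,H\otimes\Gamma_C+O(h_*).\tag{2}$$

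Here $H\coloneqq\int\chi\,\phi^{(1)}\phi^{(1)\top}$ is known. The matrix $\Gamma_C$ is $h_*^{-d}$ times the second-moment matrix of $\mathbb 1[Z\in C]\phi^{(2)}((Z-z_C)/h_*)$. It can be estimated from all observations with $Z\in C$, whatever their treatment. We take $\kappa$ small enough to bound its eigenvalues as well.

On fold 6, apply (1) to $\Gamma_C$ to obtain $M_C$. On fold 7, form histograms of $X$ and of $Z$ with bandwidth of order $n^{-1/(k+2)}$, clip both to $[\Lambda^{-2},\Lambda^2]$, and let $\widehat f$ be their ratio. Define

$$N_Q\coloneqq\frac{H^{-1}\otimes M_C}{\widehat f(x_Q)},\qquad\widehat U_Q\coloneqq v_*^{-1}\widehat{\mathbb E}_8[m(X,\xi_Q)-\widehat\alpha\xi_Q],\qquad\widehat V_Q\coloneqq v_*^{-1}\widehat{\mathbb E}_9[\xi_Q(Y-\widehat\gamma)].$$

The fine-scale correction is

$$\widehat\theta^{\rm fine}\coloneqq v_*\sum_Q\widehat U_Q^\top N_Q\widehat V_Q.$$

## 4 Convergence Rate Analysis

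### 4.1 Estimation Error

We choose the estimator and the bandwidths as follows.

- If $2s+2r>k$, let $\widehat\theta\coloneqq\widehat\theta^{\rm ARW}$ with $h\asymp\max\{n^{-1/(2a+2r)},\,n^{-2/(2s+k+2r)}\}$.
- If $2s+2r\le k$, let $\widehat\theta\coloneqq\widehat\theta^{\rm ARW}+\widehat\theta^{\rm fine}$ with
$$h\asymp(\log^4n/n)^{1/k},\qquad h_*\asymp\max\{n^{-2/(2s+k+2r)},\,(\log^4n/n)^{1/d}\}.$$

**Theorem 4.1** (Estimation error bound). *Under Assumption 2.2, $\mathbb E[(\widehat\theta-\theta_0)^2]\lesssim\varepsilon_n^2$.*

### 4.2 Construction of an Efficient Estimator

For efficiency, use five folds and $h\asymp(\log n/n)^{1/(k+2r)}$. Compute $\widehat\theta^{\rm ARW}$ under the five cyclic rotations of the folds. Let $\widehat\theta^{\rm eff}$ be the average of the results, weighted by the sizes of the evaluation folds.

**Theorem 4.2** (Asymptotic linearity). *Suppose that $a>0$, $b>r$, and $2s>k+2r$. Uniformly under Assumption 2.2,*

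$$n\,\mathbb E\Big[\Big(\widehat\theta^{\rm eff}-\frac1n\sum_{i=1}^n\big\{m(X_i,\gamma_0)+\alpha_0(X_i)(Y_i-\gamma_0(X_i))\big\}\Big)^2\Big]\to0.$$

Both theorems are proved in Appendix C.

## 5 Application to AME Estimation

We return to Assumption 2.1, where the treatment is unbounded. For $j\in\mathbb Z$, take the $n_j$ observations with $|D-j|\le3$. Apply Section 4 to them, with the treatment shifted by $j$ and with

$$m_j(X,u)\coloneqq\chi(D-j)\,\partial_t^ru(X).$$

Call the result $\widehat\theta_j$, and set $\widehat\theta^{\rm AME}\coloneqq\sum_j(n_j/n)\widehat\theta_j$. Define the minimax risk over all estimators by

$$\mathcal R_n\coloneqq\inf_{\widetilde\theta}\sup_{P_0\in\mathcal P}\mathbb E[(\widetilde\theta-\theta_0)^2]^{1/2}.$$

**Theorem 5.1** (Minimax rate). *Let $r\ge1$, $d\ge0$, $a,b\ge0$, and $s>0$. Let $\Lambda$ exceed a constant depending on $(a,b,d,r)$. For all large $n$, the following hold.*

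1. *If $2s>d-2r-1$, then $\mathcal R_n\asymp n^{-\rho}$. The lower bound holds even if $Z$ is known to be uniform.*
2. *If $2s\le d-2r-1$, then for a constant $C$,*
$$n^{-s/d}e^{-C\sqrt{\log n}}\lesssim\mathcal R_n\lesssim n^{-s/d}(\log n)^{4s/d}.$$

*The estimator $\widehat\theta^{\rm AME}$ attains the upper bounds. In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $b\ge r$ and $2s\ge d+2r+1$.*

**Theorem 5.2** (Asymptotic normality). *Suppose that Assumption 2.1 holds with $a>0$, $b>r$, and $2s>d+2r+1$. If each $\widehat\theta_j$ is the estimator of Section 4.2, then*

$$\sqrt n(\widehat\theta^{\rm AME}-\theta_0)\xrightarrow{\rm d}\mathcal N(0,V^*),\qquad V^*\coloneqq{\rm Var}\big(\partial_t^r\gamma_0(X)+\alpha_0(X)(Y-\gamma_0(X))\big).$$

For $r=1$, $V^*$ is the efficiency bound of Newey & Stoker (1993). The proofs are in Appendices D and E.

**Remark** (Product rates). The usual optimal $L_2$ rates for an $r$th derivative and for a regression function are $n^{-a/(2a+2r+k)}$ and $n^{-b/(2b+k)}$ (Stone, 1982). Their product is $o(n^{-1/2})$ only if $4ab>k(k+2r)$. For the AME with $d=5$ and $a=b$, this requires $a>\sqrt{12}\approx3.46$. Theorem 5.2 requires $a>2$, and Theorem 5.1 rules out root-$n$ estimation for $a<2$.

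## 6 Choice of Basis, Link, and Loss Functions

**Loss and link.** The lower bounds cover every estimator, while the upper bounds use only the squared loss and a linear link. Hence no other Bregman divergence or link improves the exponent over $\mathcal P$.

**Basis.** With $h^{-k}$ basis functions, our second-order variance bound is $h^{-k-2r}/n^2$. The factor $h^{-2r}$ is the price of losing mean-square continuity. The efficient estimator therefore uses about $n^{k/(k+2r)}$ basis functions, far fewer than $n$.

**Final estimator.** All of our estimators are linear in $Y_1,\dots,Y_n$, with coefficients that depend only on the regressors. They are thus Riesz weighted estimators, and nonlinear use of the outcomes cannot improve the exponent over $\mathcal P$.

## 7 Conclusion

This study determines the minimax exponent for average derivatives over the Hölder model $\mathcal P$, including the exact root-$n$ boundary, and attains it by Riesz regression at two scales. Three limitations remain. The bounds differ by a subpolynomial factor in the roughest regime. The rate-optimal bandwidths use the smoothness levels. Finally, the model requires a bounded score and a covariate density bounded away from zero.

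## A Related Work

**Average derivatives.** Härdle & Stoker (1989), Cattaneo et al. (2013), and Klyne & Shah (2023) give sufficient conditions for root-$n$ inference. Hirshberg & Wager (2021) need no smoothness of the representer, but require the regression class and its image under $m$ to be Donsker. For Hölder balls on a bounded domain, this means $b>(d+3)/2$, which corresponds to the endpoint $a=0$ of our boundary.

The variance term $n^{-2}h^{-k-2}$ is known for the density-weighted average derivative (Powell et al., 1989; Cattaneo et al., 2014). That parameter is quadratic in the distribution, so estimating it requires no inversion of a density. Related changes of rate occur for integral functionals of density derivatives (Bickel & Ritov, 1988; Birgé & Massart, 1995).

**Minimax theory for debiasing.** Robins et al. (2008, 2009) and Liu et al. (2017) treat the ATE and related functionals over Hölder classes. Bradic et al. (2019) study approximate sparsity, while Gu et al. (2026) and Hu & Simchi-Levi (2026) study black-box learners. A slowdown caused by a rough design density has been shown for the expected conditional covariance by Park (2026), as reported in *Extrapolation beyond overlap* (arXiv:2612.45279).

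**Techniques.** Fitting two undersmoothed nuisance functions on separate folds follows Newey & Robins (2018). The series (1) and the second-order correction are sample-split forms of higher-order influence function constructions (Robins et al., 2008; Liu et al., 2017). A similar series appears in Agarwal et al. (2017). Our local loss is a form of weighted score matching (Hyvärinen, 2007). The lower bounds adapt random-sign mixtures (Birgé & Massart, 1995; Robins et al., 2009) and moment matching (Lepski et al., 1999; Zeng et al., 2024).

## B Preliminary for the Convergence Rate Analysis

Assumption 2.2 holds throughout Appendices B and C. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_0)$ restricted to $\mathcal S$. If $\xi_Q$ vanishes on $|t|\le1$, then $m(X,\xi_Q)=0$ almost surely. Hence $\widehat\alpha$ vanishes for $|t|>5/4$.

### B.1 Basic inequalities

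For coefficient families, let $\beta\cdot\beta'\coloneqq v\sum_Q\beta_Q^\top\beta_Q'$ and $|\beta|^2\coloneqq\beta\cdot\beta$. Define $\Phi\beta\coloneqq\sum_Q\xi_Q^\top\beta_Q$ and its adjoint $(\Phi^*u)_Q\coloneqq v^{-1}\mathbb E[\xi_Qu]$. Each point lies in at most two cells, each cell has probability $O(v)$, and $\partial_t^i\xi_Q=O(h^{-i})$. Therefore,

$$\mathbb E[(\Phi\beta)^2]\lesssim|\beta|^2,\qquad\mathbb E[m(X,\Phi\beta)^2]\lesssim h^{-2r}|\beta|^2.\tag{3}$$

Let $\Pi_Q$ be the projection onto the span of $\phi_Q$ in $L_2(\chi_Q\,dP_0)$. Summing over any set of cells whose weights add to one on the support of $u$, orthogonality gives

$$\mathbb E[uu']-v\sum_Q(\Phi^*u)_Q^\top\Sigma_Q^{-1}(\Phi^*u')_Q=\sum_Q\mathbb E[\chi_Q(u-\Pi_Qu)(u'-\Pi_Qu')].\tag{4}$$

Finally, let $U$ and $V$ be independent random elements of a Hilbert space, with covariance operators of norms at most $c_U$ and $c_V$. For a deterministic operator $N$ of bounded norm, conditioning on $V$ gives

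$${\rm Var}(U\cdot NV)\lesssim c_U\,\mathbb E|V|^2+c_V\,|\mathbb EU|^2.\tag{5}$$

### B.2 Inverse Gram matrices

**Lemma B.1.** *Suppose that $nv\gtrsim\log^4n$. Then $\|M_Q\|\lesssim1$, and $\|\mathbb EM_Q-\Sigma_Q^{-1}\|=O(n^{-q})$ for every fixed $q$. For deterministic matrices $F_Q$,*

$${\rm Var}\Big(v\sum_Q{\rm tr}(F_QM_Q)\Big)\lesssim\frac vn\sum_Q\|F_Q\|^2.$$

*The same holds for $M_C$ and $\Gamma_C$, with $h_*^d$ in place of $v$.*

*Proof.* Every factor in (1) has norm at most $\varrho\coloneqq1-\kappa^2/4$. This bounds $M_Q$. It also shows that $M_Q$ is Lipschitz in $\widetilde\Sigma_{Q,l}$ with constant $O(\varrho^l)$.

The entries of $v^{-1}\chi_Q\phi_Q\phi_Q^\top$ have size and variance $O(1/v)$, and $n_lv\gtrsim\log^{3/2}n$. By Bernstein's inequality, clipping is active with probability $O(\exp(-c\log^{3/2}n))$. When active, it changes the matrix by $O(1/v)=O(n)$. Thus $\mathbb E\widetilde\Sigma_{Q,l}=\Sigma_Q+O(n^{-q})$. The blocks are independent, so

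$$\mathbb EM_Q=\frac\kappa2\sum_{j=0}^L\Big(I-\frac\kappa2\Sigma_Q\Big)^j+O(n^{-q})=\Sigma_Q^{-1}+O(\varrho^L+n^{-q}).$$

Clipping is the Frobenius projection onto a convex set and is therefore nonexpansive. Replacing an observation $X_i$ in block $l$ by an independent copy $X_i'$ changes $v\sum_Q{\rm tr}(F_QM_Q)$ by at most a constant times

$$\frac{\varrho^l}{n_l}\sum_Q\|F_Q\|\big(\mathbb 1[X_i\in Q]+\mathbb 1[X_i'\in Q]\big).$$

The expected square of this quantity is $O(\varrho^{2l}n_l^{-2}v\sum_Q\|F_Q\|^2)$. The Efron–Stein inequality and $\sum_l\varrho^{2l}/n_l\lesssim1/n$ give the variance bound. The argument for $M_C$ is identical. □

### B.3 Nuisance estimators

Let $\bar\alpha\coloneqq\mathbb E\widehat\alpha$, $\bar\gamma\coloneqq\mathbb E\widehat\gamma$, and $\tau_n\coloneqq1/(nh^{k+2r})$.

**Lemma B.2.** *Suppose that $nh^k\gtrsim\log^4n$. The following hold on $\mathcal S$ for $0\le i\le r$.*

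- *(a) $|\bar\alpha-\alpha_0|\lesssim h^a$, $|\bar\gamma-\gamma_0|\lesssim h^b$, and $|\partial_t^i\bar\gamma|\lesssim1+h^{b-r}$. If $b>r$, then $|\partial_t^i(\bar\gamma-\gamma_0)|\lesssim h^{b-r}$.*
- *(b) On each cell in $\mathcal S$ at a bandwidth $h_*\le h$, polynomials of degree at most $\ell$ approximate $\alpha_0-\bar\alpha$ and $\gamma_0-\bar\gamma$ uniformly within $O(h_*^a)$ and $O(h_*^b)$, respectively.*
- *(c) ${\rm Var}\langle\widehat\alpha,u\rangle\lesssim h^{-2r}\|u\|^2/n$ and ${\rm Var}\langle\widehat\gamma,u\rangle\lesssim\|u\|^2/n$ for every $u$.*
- *(d) ${\rm Var}\,\widehat\alpha(x)\lesssim\tau_n$ and ${\rm Var}\,\partial_t^i\widehat\gamma(x)\lesssim1/(nh^{k+2i})$.*

*Proof.* Fix $x_0\in\mathcal S$. Let $T$ be the Taylor polynomial of $\gamma_0$ at $x_0$ of degree $\lceil b\rceil-1$, with $T=0$ if $b=0$. On a cell $Q$ within $O(h)$ of $x_0$, write $T=\phi_Q^\top c_Q$. Then

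$$\Sigma_Q^{-1}B_Q-c_Q=\Sigma_Q^{-1}v^{-1}\mathbb E[\xi_Q(\gamma_0-T)]=O(h^b).$$

By Lemma B.1, the same bound holds with $\mathbb EM_Q'$ in place of $\Sigma_Q^{-1}$ on the left. The weights sum to one, so near $x_0$ in $\mathcal S$,

$$\bar\gamma-T=\sum_Q\xi_Q^\top e_Q,\qquad e_Q=O(h^b).$$

Above each coarse cube $C$, this function is smooth, and its derivatives of order $j$ are $O(h^{b-j})$. Evaluating at $x_0$ proves (a) for $\bar\gamma$.

For (b), choose $x_0$ in the fine cell, which lies above a single coarse cube. On this cell, $\gamma_0-T=O(h_*^b)$. The Taylor remainder of $\bar\gamma-T$ at degree $\ell$ is $O(h^{b-\ell-1}h_*^{\ell+1})=O(h_*^b)$. The arguments for $\bar\alpha$ are the same, since $A_Q=v^{-1}\mathbb E[\xi_Q\alpha_0]$.

Next fix $\beta$. Given $M=(M_Q)$, the quantity $\beta\cdot M\widehat A$ is a sample average of $m(X,\Phi M^\top\beta)$. By (3), its conditional variance is $O(h^{-2r}|\beta|^2/n)$. Its conditional mean $\beta\cdot MA$ has variance $O(|\beta|^2/n)$, by Lemma B.1 and $A_Q=O(1)$. In the same way, ${\rm Var}(\beta\cdot M'\widehat B)\lesssim|\beta|^2/n$.

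Taking $\beta=\Phi^*(u\mathbb 1_{\mathcal S})$ gives (c). Taking $\beta$ with a single nonzero entry equal to $1/v$ bounds the variance of each fitted coefficient, which gives (d). □

## C Proofs of Theorems 4.1 and 4.2

### C.1 Coarse scale

Let $\Delta_\alpha\coloneqq\alpha_0-\widehat\alpha$ and $\Delta_\gamma\coloneqq\gamma_0-\widehat\gamma$, with means $\bar\Delta_\alpha$ and $\bar\Delta_\gamma$. Given the two fits, $\widehat\theta^{\rm ARW}$ has mean $\theta_0-\langle\Delta_\alpha,\Delta_\gamma\rangle$. Independence, (5), and Lemma B.2 give

$$\mathbb E\widehat\theta^{\rm ARW}-\theta_0=-\langle\bar\Delta_\alpha,\bar\Delta_\gamma\rangle=O(h^s),\qquad{\rm Var}\langle\Delta_\alpha,\Delta_\gamma\rangle\lesssim\frac{h^{2a}+h^{2(b-r)}+\tau_n}n.\tag{6}$$

Lemma B.2 also gives $\mathbb E[m(X,\widehat\gamma)^2]\lesssim1+h^{2(b-r)}+\tau_n$, $\mathbb E[\widehat\alpha(x)^2]\lesssim1+\tau_n$, and $\mathbb E[\widehat\gamma(x)^2]\lesssim1$. These bound the expected conditional variance, so

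$${\rm Var}(\widehat\theta^{\rm ARW})\lesssim\frac{1+h^{2(b-r)}}n+\frac1{n^2h^{k+2r}}.\tag{7}$$

Suppose that $2s+2r>k$. Then $nh^k$ grows polynomially, so Lemma B.2 applies. By the choice of $h$, both $h^{2(b-r)}/n$ and $n^{-2}h^{-k-2r}$ are $O(h^{2s})$. The mean squared error is therefore $O(n^{-1}+h^{2s})=O(n^{-2\rho})$. This proves Theorem 4.1 in this case.

### C.2 Fine scale

Suppose that $2s+2r\le k$. Then $k\ge3$, $nh_*^k\lesssim1$, and $nh_*^d\gtrsim\log^4n$. Consequently,

$$\frac{h_*^{-2r}}n\lesssim\frac1{n^2h_*^{k+2r}}\lesssim h_*^{2s},\tag{8}$$

and (7) is $O(h_*^{2s})$. In this subsection, $\Phi$ and the coefficient inner product refer to the fine cells.

**Variance.** The families $\widehat U$, $\widehat V$, and $N$ use disjoint folds and are independent. The first two have means $\bar U=\Phi^*\bar\Delta_\alpha$ and $\bar V=\Phi^*\bar\Delta_\gamma$.

Given $\widehat\alpha$, the quantity $\beta\cdot\widehat U$ is a sample average of $m(X,\Phi\beta)-\widehat\alpha\Phi\beta$, with mean $\langle\Delta_\alpha,\Phi\beta\rangle$. We bound its conditional variance by (3) and $\mathbb E[\widehat\alpha(x)^2]\lesssim h^{-2r}$, and the variance of its conditional mean by Lemma B.2(c). Treating $\widehat V$ in the same way, we obtain

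$${\rm Var}(\beta\cdot\widehat U)\lesssim h_*^{-2r}|\beta|^2/n,\qquad{\rm Var}(\beta\cdot\widehat V)\lesssim|\beta|^2/n.$$

The coefficient space has dimension $O(h_*^{-k})$, so $\mathbb E|\widehat V|^2\lesssim1+h_*^{-k}/n$. By (5) and (8), ${\rm Var}(\widehat\theta^{\rm fine}\mid N)\lesssim h_*^{2s}$.

**Conditional mean.** We have $\mathbb E[\widehat\theta^{\rm fine}\mid N]=\bar U\cdot N\bar V$, with $\bar U_Q=O(h^a)$ and $\bar V_Q=O(h^b)$. Given $\widehat f$, this has the form $h_*^d\sum_C{\rm tr}(F_CM_C)$ with $F_C=O(h^s)$. By Lemma B.1, its conditional variance is $O(1/n)$. Lemma B.1 and (2) also give

$$\big\|\mathbb E[N_Q\mid\widehat f]-\Sigma_Q^{-1}\big\|\lesssim h_*+|\widehat f(x_Q)-f_0(x_Q)|.$$

The two unclipped histograms have pointwise variance $O(n^{-2/(k+2)})$. Their means lie in the clipping interval, and the ratio of their means is a weighted average of $f_0$ over a bin. Hence $\mathbb E[(\widehat f(x_Q)-f_0(x_Q))^2]\lesssim n^{-2/(k+2)}$.

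It follows that $\bar U\cdot N\bar V$ differs from $v_*\sum_Q\bar U_Q^\top\Sigma_Q^{-1}\bar V_Q$ by $O(n^{-1/2}+h^sn^{-1/(k+2)})$ in root mean square. By (4), the Cauchy–Schwarz inequality, and Lemma B.2(b),

$$v_*\sum_Q\bar U_Q^\top\Sigma_Q^{-1}\bar V_Q=\langle\bar\Delta_\alpha,\bar\Delta_\gamma\rangle+O(h_*^s).$$

This cancels the bias in (6). Altogether,

$$\mathbb E[(\widehat\theta-\theta_0)^2]^{1/2}\lesssim n^{-1/2}+h_*^s+h^sn^{-1/(k+2)}.$$

The first two terms are $O(\varepsilon_n)$. Since $s\ge\rho d$, $\rho\le1/2$, and $k\ge3$,

$$\rho-\frac sk\le\frac\rho k\le\frac1{2k}<\frac1{k+2}.$$

The last term is therefore $o(n^{-\rho})$. This completes the proof of Theorem 4.1. □

### C.3 Asymptotic linearity

The summand of $\widehat\theta^{\rm ARW}$ differs from $m(X,\gamma_0)+\alpha_0(Y-\gamma_0)$ by

$$-m(X,\Delta_\gamma)-\Delta_\alpha(Y-\gamma_0)+\widehat\alpha\Delta_\gamma.$$

By Lemma B.2 and the independence of the fits, this difference has second moment $O(h^{2a}+h^{2(b-r)}+\tau_n)$. Its conditional mean is $-\langle\Delta_\alpha,\Delta_\gamma\rangle$. By (6), its average over the evaluation fold has second moment at most a constant times

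$$h^{2s}+\frac{h^{2a}+h^{2(b-r)}+\tau_n}n.$$

Under the conditions of Theorem 4.2, $\tau_n\asymp1/\log n$ and this bound is $o(1/n)$. Averaging over the five rotations proves the theorem. □

## D Proofs of the Upper Bounds for the AME

Let $w_j\coloneqq P_0(|D-j|\le3)$, and let $P_j$ be the law conditional on this event. Since $\log f_0$ is Lipschitz, $f_0(t\mid z)\asymp w_j$ for $|t-j|\le3$ and all $z$. Under $P_j$, the covariate density and the conditional treatment density are thus bounded above and below, and the latter is Lipschitz.

Integration by parts shows that the Riesz representer of $m_j$ under $P_j$ is

$$\alpha_j=(-1)^r\,\partial_t^r\big(\chi(t-j)f_0\big)/f_0,$$

which has smoothness $a$. Assumption 2.2 therefore holds for the shifted law $P_j$, with a constant independent of $j$. Its parameter $\theta_j$ is bounded. Since $\sum_j\alpha_j=\alpha_0$, we have $\theta_0=\sum_jw_j\theta_j$. Moreover, $\sum_j(1+j^2)w_j\lesssim1$, so the Cauchy–Schwarz inequality gives

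$$\sum_j\sqrt{w_j}\lesssim1.\tag{9}$$

**Upper bounds in Theorem 5.1.** Given $n_j$, the selected observations are i.i.d. from $P_j$. The sequence $n\varepsilon_n^2$ is nondecreasing. Theorem 4.1 thus gives

$$\mathbb E\Big[\frac{n_j^2}{n^2}(\widehat\theta_j-\theta_j)^2\Big]\lesssim\frac{\mathbb E[n_j]\,n\varepsilon_n^2}{n^2}=w_j\varepsilon_n^2.$$

Also, $\mathbb E[(n_j/n-w_j)^2\theta_j^2]\lesssim w_j/n$. Minkowski's inequality and (9) bound the root mean squared error by $O(\varepsilon_n)$. □

**Theorem 5.2.** Let $R_j$ be the remainder in Theorem 4.2 for subsample $j$. Then

$$\widehat\theta^{\rm AME}=\frac1n\sum_{i=1}^n\big\{\partial_t^r\gamma_0(X_i)+\alpha_0(X_i)(Y_i-\gamma_0(X_i))\big\}+\sum_j\frac{n_j}nR_j.$$

Theorem 4.2 gives $n_j\mathbb E[R_j^2\mid n_j]\le e(n_j)$ for a bounded sequence $e$ tending to zero. Hence $n\mathbb E[(n_jR_j/n)^2]\le\mathbb E[n_je(n_j)]/n$. This is $O(w_j)$ and tends to zero for each $j$. By (9) and dominated convergence, the last sum is $o(n^{-1/2})$ in root mean square. The central limit theorem completes the proof. □

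## E Proof of the Lower Bounds in Theorem 5.1

### E.1 A family of distributions

Fix a positive smooth density $f_\star$ on $\mathbb R$ with finite variance that equals a constant $c_\star$ on $[0,1]$. Choose it so that every derivative of $\log f_\star$ is bounded. Throughout, $Y\in\{-1,1\}$.

Choose a smooth $G\ne0$, compactly supported in $(0,1)^k$, with $\int G(t,z)\,dt=0$ for every $z$. Let $F\coloneqq(-1)^r\partial_t^rG$, which is nonzero, and scale $G$ so that $|G|,|F|\le1$.

In this appendix, $Q$ ranges over the disjoint dyadic cubes of side $h$ in $[0,1]^k$. Let $G_Q$ and $F_Q$ be the copies of $G$ and $F$ with arguments rescaled to $Q$. For signs $\sigma_Q,\tau_Q$ and a small constant $c>0$, put

$$\epsilon\coloneqq ch^{a+r},\qquad\delta\coloneqq ch^b,\qquad u\coloneqq\epsilon\sum_Q\sigma_QG_Q,\qquad\widetilde u\coloneqq\delta\sum_Q\tau_QF_Q,$$

$$f_0\coloneqq f_\star(1+u),\qquad\gamma_0\coloneqq\frac{\widetilde u}{1+u}.$$

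The derivatives of order $i$ of $\log(1+u)$ and of $\gamma_0$ are $O(ch^{a+r-i})$ and $O(ch^{b-i})$. Conditions 2 and 3 of Assumption 2.1 therefore hold for large $\Lambda$.

Let $p$ equal $p_C\in[1,2]$ on each covariate cube $C$, and set $p_0\coloneqq p/\int p$, so that $1/2\le p_0\le2$. The joint density of $W$ is

$$\tfrac12\,p_0(z)f_\star(t)\,(1+u+y\widetilde u).\tag{10}$$

The definition of $\gamma_0$ removes the product $u\widetilde u$ from the likelihood. The parameter still depends on the products of the signs:

$$\theta_0=(-1)^r\int p_0\gamma_0\,\partial_t^rf_0=\frac{c_\star c^2h^s}{\int p}\;h^k\sum_Qp_{C(Q)}\,\sigma_Q\tau_Q\,K(\sigma_Q).\tag{11}$$

Here $C(Q)$ is the covariate cube of $Q$, and $K(\sigma)\coloneqq\int F^2/(1+\epsilon\sigma G)\asymp1$.

**Reduction to testing.** Consider a Poisson process with intensity $2n\int p$ times (10). With probability $1-o(1)$ it has at least $n$ points, and $n$ randomly chosen points then form an i.i.d. sample from (10). Suppose that two priors, labeled $\pm$, satisfy $\pm\theta_0\ge\eta$ with probability tending to one. If the two mixture laws of the process have total variation distance at most $1/2$, then using the sign of an estimator as a test shows that $\mathcal R_n\gtrsim\eta$.

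### E.2 The exponents $1/2$ and $s/(2a+2r)$

Take $p\equiv1$. For the first bound, let $f_0=f_\star$ and $\gamma_0=\pm cn^{-1/2}\gamma_1(t)$. Here $\gamma_1$ is smooth and compactly supported, with $\int\gamma_1\partial_t^rf_\star\ne0$. The two sample laws have Kullback–Leibler divergence $O(c^2)$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim n^{-1/2}$.

For the second bound, use (10) with $h\asymp n^{-1/(2a+2r)}$ and $\tau_Q\equiv1$, and compare $\sigma_Q\equiv1$ with $\sigma_Q\equiv-1$. The divergence is $O(n\epsilon^2)=O(c^2)$. By (11), the parameters differ by order $h^s$. Hence $\mathcal R_n\gtrsim n^{-s/(2a+2r)}$.

### E.3 The exponent $2s/(2s+k+2r)$

It suffices to consider the case where this exponent equals $\rho$. It is then at most $s/(2a+2r)$, which gives $a+r-b\le k/2$. It is also at most $1/2$, which gives $b-a-r\le s-r\le k/2$.

Take $p\equiv1$ and $h\asymp n^{-2/(2s+k+2r)}$. Let the $\sigma_Q$ be independent uniform signs, and set $\tau_Q=\pm\sigma_Q$ under prior $\pm$. By (11), $\pm\theta_0\gtrsim c^2h^s$ always.

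Under either mixture, the cubes carry independent processes, each with mean count $\lambda\coloneqq2nc_\star h^k$. Outside the cubes, the two laws agree. With $\zeta\coloneqq\max\{\epsilon,\delta\}$,

$$\lambda\zeta^2\lesssim h^{k/2-|a+r-b|}\le1.\tag{12}$$

Fix a cube, and let $\mu$ be the uniform distribution on $Q\times\{-1,1\}$. For $e=(e_1,e_2)$ in $[-\epsilon,\epsilon]\times[-\delta,\delta]$, the function $g_e\coloneqq e_1G_Q+e_2yF_Q$ has mean zero under $\mu$. The likelihood ratio of intensity $\lambda(1+g_e)\mu$ to intensity $\lambda\mu$ is thus $L(e)=\prod_i(1+g_e(W_i))$. The two mixtures have likelihood ratios

$$L_\pm=\tfrac12\{L(\epsilon,\pm\delta)+L(-\epsilon,\mp\delta)\}.$$

Let $e_0\coloneqq(\epsilon,\delta)$, and take expectations under intensity $\lambda\mu$. The Poisson identity $\mathbb E\prod_i\varphi(W_i)=\exp\{\lambda\int(\varphi-1)\,d\mu\}$ gives

$$\mathbb E\Big[\frac{L(e)L(e')}{L(e_0)}\Big]=\exp\{\lambda\Theta(e,e')\},\qquad\Theta(e,e')\coloneqq\int\frac{(g_e-g_{e_0})(g_{e'}-g_{e_0})}{1+g_{e_0}}\,d\mu.$$

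Since $L_+\ge L(e_0)/2$, the squared Hellinger distance in this cube is at most

$$2\,\mathbb E\Big[\frac{(L_+-L_-)^2}{L(e_0)}\Big]=\frac12\sum_{\sigma,\tau,\sigma',\tau'=\pm1}\sigma\tau\sigma'\tau'\exp\big\{\lambda\Theta((\sigma\epsilon,\tau\delta),(\sigma'\epsilon,\tau'\delta))\big\}.$$

The alternating sum is the integral of $\partial_{e_1}\partial_{e_2}\partial_{e_1'}\partial_{e_2'}\exp(\lambda\Theta)$ over a box of volume $16\epsilon^2\delta^2$. The function $\Theta$ is a quadratic polynomial. On this box it is $O(\zeta^2)$, its first derivatives are $O(\zeta)$, and its second derivatives are $O(1)$. By (12), the integrand is

$$O(\lambda^2+\lambda^3\zeta^2+\lambda^4\zeta^4)=O(\lambda^2).$$

Summing over the cubes bounds the total squared Hellinger distance by a constant times

$$h^{-k}\lambda^2\epsilon^2\delta^2\asymp c^4n^2h^{2s+k+2r}\asymp c^4.$$

For small $c$, the testing reduction gives $\mathcal R_n\gtrsim n^{-2s/(2s+k+2r)}$. Together with Section E.2, this proves part 1 of Theorem 5.1.

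### E.4 The exponent $s/d$

Let $J\coloneqq\lceil\sqrt{\log n}\rceil$ and $x_i\coloneqq1+i/J$ for $0\le i\le J$. Let $(R,S)$ equal $(x_i,(-1)^i)$ with probability proportional to $\binom Jix_i^{-2}$. The normalizing constant is at most $2^J$. A difference of order $J$ annihilates polynomials of degree below $J$, and

$$\sum_{i=0}^J(-1)^i\binom Jix_i^{-1}=\binom{2J}J^{-1}\ge4^{-J}.$$

Therefore,

$$\mathbb E[SR^j]=0\quad(2\le j\le J+1),\qquad\mathbb E[SR]\ge8^{-J}.\tag{13}$$

Let $\lambda\coloneqq2nh^d$, where $h$ is the largest dyadic bandwidth with $4\lambda\le n^{-1/J}$. Independently for each covariate cube $C$, draw $(p_C,S_C)$ as a copy of $(R,S)$, together with an independent uniform sign $\sigma_C$. Under prior $\pm$, set $\sigma_Q=\sigma_C$ and $\tau_Q=\pm S_C\sigma_C$ for every $Q$ above $C$.

**Separation.** By (11), $\pm\theta_0$ is a factor of order $h^s$ times $h^d\sum_Cp_CS_CK(\sigma_C)$. This average has mean at least a constant times $8^{-J}$, and variance $O(h^d)=O(1/n)$. By Chebyshev's inequality, with probability tending to one,

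$$\pm\theta_0\gtrsim8^{-J}h^s\gtrsim n^{-s/d}e^{-C\sqrt{\log n}}.$$

**Indistinguishability.** Consider the points with $Z\in C$. Given $p_C$, their number is Poisson with mean $\lambda p_C$. Given $S_C$ and that there are $j$ points, their joint density averaged over $\sigma_C$ has the form $E_j\pm S_CO_j$. The functions $E_j$ and $O_j$ do not depend on $(p_C,S_C)$.

The function $O_j$ is half the difference of two probability densities, so $\int|O_j|\le1$. Moreover, $O_0=O_1=0$, because the perturbation in (10) is odd in $\sigma_C$. The total variation distance between the two mixtures above $C$ is thus at most

$$\sum_{j\ge2}\frac{\lambda^j}{j!}\big|\mathbb E[SR^je^{-\lambda R}]\big|\le\sum_{i+j\ge J+2}\frac{(2\lambda)^{i+j}}{i!\,j!}=\sum_{l\ge J+2}\frac{(4\lambda)^l}{l!}\le(4\lambda)^{J+2}.$$

In the first inequality, we expanded the exponential and used (13) and $R\le2$. The $h^{-d}$ covariate cubes are independent, so the total distance is at most

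$$h^{-d}(4\lambda)^{J+2}=8n(4\lambda)^{J+1}\le8n^{-1/J}\to0.$$

The testing reduction gives $\mathcal R_n\gtrsim n^{-s/d}e^{-C\sqrt{\log n}}$, which proves part 2.

Finally, parts 1 and 2 show that $\mathcal R_n=O(n^{-1/2})$ exactly when $\rho=1/2$. This is equivalent to $b\ge r$ and $2s\ge d+2r+1$. □
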